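\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\lv}{\underline{v}}

\title{\bf Randomizing the optimal allocation with proportionally many Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With continuous covariates, the best balanced allocation is essentially deterministic, and its worst-case mean squared error is $n-1$ times that of complete randomization. We determine how much of this loss is unavoidable for two equal arms and $p$ Gaussian covariates with $p/n\to\alpha\in(0,1)$. The main result is a symmetrization theorem. With high probability, every design can be replaced by one whose covariance is dominated by a rotational average of the original covariance and whose entropy per unit is as large, both up to arbitrarily small errors. In particular, one can randomize among allocations within a factor $1+\varepsilon$ of the minimum Mahalanobis imbalance and keep the worst-case error below $(1-\alpha)^{-1}+\varepsilon$ times that of complete randomization. We obtain the asymptotically exact frontier between balance and robustness and the minimax risk. For the minimum free energy design, we show that any fixed positive weight on angular entropy makes the covariance close to its rotational average in normalized trace norm, whereas without that term the design condenses at low temperature. The constructions are not claimed to run in polynomial time.
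\end{abstract}

\section{Introduction}

An experimenter who observes covariates before assigning treatments must decide how far to optimize the allocation and how much to leave to chance. \citet{kasy} and \citet{kallus18} made the case for optimizing. However, the worst-case mean squared error (MSE) is governed by the top eigenvalue of the allocation covariance \citep{efron}. Complete randomization (CR) minimizes this eigenvalue \citep{wu}, and a single optimal allocation maximizes it. \citet{johansson} and \citet{kallus21} debate what should be done in between.

Two families of compromises have guarantees. The first is rerandomization \citep{mr12,mr15,ldr}, which \citet{wangli} showed to reach the precision of perfect balance when, roughly, $p=o(\log n)$. The second is based on the Gram--Schmidt walk \citep{bansal,harshaw}. \citet{guo} obtain its balancing guarantee from an explicit Ising model, and \citet{cytrynbaum} develops nonparametric versions. If $p/n\to\alpha>0$, the Gram--Schmidt guarantee never brings the Mahalanobis imbalance below a fraction $\alpha$ of its CR value, and the accompanying bound on the worst-case MSE diverges as this fraction is approached.

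\citet{chenyu} proposed the minimum free energy randomized design (MFER). It trades imbalance against two entropies: the Shannon entropy of the allocation, and an angular entropy that they replace by the log-determinant of its covariance. In simulations with $p/n=1/4$ they compare designs by plotting the top eigenvalue against the imbalance. Their work raises three questions. Where is the true frontier in this plot? Must entropy be given up to reach it? Is the angular term needed?

The difficulty is that, for $p$ proportional to $n$, the imbalance is the energy of a spin glass, the random orthogonal model of \citet{mpr}. A recent preprint gives its limiting free energy \citep{openai}; we do not use that formula. In related models there are many nearly optimal configurations that are nearly orthogonal in pairs \citep{chatterjee,chl}, and \citet{huangsellke} study such families and lower tails of the optimum for spherical models. Pairwise near-orthogonality alone gives a top eigenvalue of order $o(n)$. The experimenter needs one of order $1$, with the right constant.

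\textbf{Our contributions.} We answer the three questions for equal arms and Gaussian covariates with $p/n\to\alpha\in(0,1)$. First, we prove that every design can be symmetrized, up to arbitrarily small errors, over the rotations that preserve the imbalance, although these rotations do not preserve the set of allocations (Theorem~\ref{thm:sym}). Second, we show that MFER carries out this symmetrization in trace norm at all fixed temperatures with positive angular weight (Theorem~\ref{thm:mfer}). Without the angular term, its expected top eigenvalue is of order $n$ at low temperature (Theorem~\ref{thm:cond}). Third, we obtain the exact asymptotic frontier at every imbalance level between the minimum and that of CR, the minimum itself excepted, and the minimax risk (Theorem~\ref{thm:front}). These are limit theorems without rates, and they provide neither an efficient sampler nor a central limit theorem. All proofs are in the supplement that follows Section~\ref{sec:prec}.

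\section{Problem setups}

\subsection{Potential outcomes and design-based inference}

Let $n$ be even. An \emph{allocation} is a vector $z\in\{\pm1\}^n$ with $\bone^\T z=0$, where $z_i=1$ means that unit $i$ is treated. A \emph{design} is a probability measure $\pi$ on allocations with $\pi(z)=\pi(-z)$. It may depend on the covariates in any way. Write
\[
\Sigma(\pi)=\E_\pi(zz^\T),\qquad \Ent(\pi)=-\sum_z\pi(z)\log\pi(z),\qquad P=I-\bone\bone^\T/n .
\]
Then $\tr\,\Sigma(\pi)=n$, and CR has covariance $nP/(n-1)$.

The potential outcomes $Y_i(1),Y_i(0)$ are fixed. Let $y$ be the centred vector of the averages $\{Y_i(1)+Y_i(0)\}/2$. The difference in means estimates the average treatment effect with error $2z^\T y/n$. For $y\neq0$, its MSE relative to CR is
\[
\VR(\pi,y)=\frac{n-1}{n}\,\frac{y^\T\Sigma(\pi)y}{|y|^2}.
\]
Nature may choose $y$ after seeing the covariates and the design.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbol $\preceq$ is the positive semidefinite order. Determinants are taken on $\bone^\perp$.

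\subsection{Covariate balancing}

As in \citet{mr15}, the $p$ covariates may be split into tiers, of sizes $p_1,\dots,p_{s-1}$. For $l<s$, let $H_l$ project onto the span of the centred tier-$l$ covariates after regressing out the earlier tiers. Put $H=\sum_{l<s}H_l$, $H_s=P-H$ and $p_s=n-1-p$. The imbalance is
\[
\D(z)=\sum_{l<s}a_l\,z^\T H_lz
\]
with fixed weights $a_l\ge0$. The \emph{Mahalanobis case} is $s=2$, $a_1=1$. There $\D(z)=z^\T Hz$ is the usual Mahalanobis distance multiplied by $n/(n-1)$.

\begin{assumption}\label{ass}
The covariate vectors of the $n$ units are independent draws from a nonsingular Gaussian law, whose mean and covariance are arbitrary. The integer $s\ge2$ is fixed, and $p_l/n\to\alpha_l>0$ for $l=1,\dots,s$. We put $\alpha=1-\alpha_s=\lim p/n$.
\end{assumption}

Gaussianity is used only through one consequence: $(H_1,\dots,H_s)$ is a uniformly random orthogonal decomposition of $\bone^\perp$. ``With high probability'' means with probability tending to one over the covariates.

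In the Mahalanobis case, define
\[
v_{\min}=\min_z\D(z)/p,\qquad w(v)=\frac{1-\alpha v}{1-\alpha},
\]
and let $\lv\in(0,1)$ be the root of $\alpha\log v+(1-\alpha)\log w(v)=-2\log2$.

\begin{lemma}\label{lem:vmin}
Under Assumption~\ref{ass}, in the Mahalanobis case, the minimizer of $\D$ is almost surely unique up to sign, and $\lv-o_P(1)\le v_{\min}\le\alpha+o_P(1)$.
\end{lemma}

Thus the only design with minimum imbalance has $\|\Sigma\|=n$ and $\max_y\VR=n-1$.

\section{Symmetrization of a randomized design}

\subsection{Lessons from rotational averaging}

For a design $\pi$, put
\[
v_l(\pi)=\frac{\tr\{H_l\Sigma(\pi)\}}{p_l},\qquad \Gamma(\pi)=\sum_{l=1}^sv_l(\pi)H_l .
\]
The matrix $\Gamma(\pi)$ is the Haar average of $O^\T\Sigma(\pi)O$ over the orthogonal matrices $O$ that commute with every $H_l$. Its norm is bounded uniformly in $\pi$, since $v_l(\pi)\le n/p_l$. Jensen's inequality gives the following lemma, in the manner of \citet{kiefer}.

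\begin{lemma}\label{lem:avg}
Every design satisfies $\|\Sigma(\pi)\|\ge\|\Gamma(\pi)\|$ and $\det\Sigma(\pi)\le\det\Gamma(\pi)$. For every $y\perp\bone$ there is $y'\perp\bone$ with $|H_ly'|=|H_ly|$ for all $l$ and $y'^\T\Sigma(\pi)y'\ge y^\T\Gamma(\pi)y$.
\end{lemma}

A design with covariance $\Gamma(\pi)$ would therefore be as well balanced as $\pi$ and at least as robust. Averaging does not produce such a design, because a rotated allocation is not an allocation.

\subsection{The symmetrized design and its construction}

The main result says that the design nevertheless exists, up to a small error.

\begin{theorem}\label{thm:sym}
Let Assumption~\ref{ass} hold and fix $\varepsilon>0$. With high probability, for every design $\pi$ there is a design $\tilde\pi$ such that
\[
\Sigma(\tilde\pi)\preceq\Gamma(\pi)+\varepsilon P
\qquad\text{and}\qquad
\Ent(\tilde\pi)\ge\Ent(\pi)-\varepsilon n .
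\]
\end{theorem}

The first inequality controls the MSE for every outcome vector. It also gives $v_l(\tilde\pi)\le v_l(\pi)+\varepsilon$, so balance is retained in each tier. The design $\pi$ may be supported on a single pair $\pm z$, in which case $\Sigma(\pi)$ has rank one.

The design $\tilde\pi$ is a mixture, over finitely many temperatures, of the following procedure.
\begin{enumerate}[(1)]
\item Perturb the covariate subspaces by a small amount of independent noise.
\item Draw a sign vector from a smoothed Gibbs measure for the perturbed subspaces.
\item Change $o(n)$ signs on average, to remove outlying eigenvalues and equalize the arms.
\end{enumerate}
The first two steps follow the use of disorder chaos by \citet{chatterjee}. The proof adds two ingredients. An analytic continuation in the noise level identifies the covariance after step (2) in trace norm. A duality argument then shows that step (3) can turn this into a bound in the positive semidefinite order.

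\section{The minimum free energy design at low temperature}

Up to an additive constant, the criterion that defines MFER is
\[
F(\pi)=\E_\pi\D(z)-T_1\log\det\Sigma(\pi)-T_2\,\Ent(\pi),
\]
where we take the version of \citet{chenyu} with all $n-1$ eigenvalues. For fixed $T_1,T_2$, the three terms are on the same scale $n$. Let $\pi^*$ be a minimizer.

\begin{theorem}\label{thm:mfer}
Let Assumption~\ref{ass} hold and fix $T_1>0$, $T_2\ge0$. The following results hold.
\begin{enumerate}[(1)]
\item $\|\Sigma(\pi^*)-\Gamma(\pi^*)\|_1=o_P(n)$. In particular, $\E\|\Sigma(\pi^*)\|=o(n)$.
\item For each $\varepsilon>0$, with high probability some design $\pi$ satisfies $F(\pi)\le F(\pi^*)+\varepsilon n$ and $\Sigma(\pi)\preceq\Gamma(\pi^*)+\varepsilon P$.
\end{enumerate}
\end{theorem}

In the Mahalanobis case, all but $o_P(n)$ eigenvalues of the MFER covariance are thus close to $v$ or to $w(v)$, where $v=v_1(\pi^*)$. Part (1) does not exclude a few outlying eigenvalues. Part (2) says that capping them costs arbitrarily little free energy per unit.

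Allocation entropy alone does not have this effect.

\begin{theorem}\label{thm:cond}
Let Assumption~\ref{ass} hold in the Mahalanobis case. If $T_1=0$ and $T_2$ is fixed with
\[
0\le T_2<\frac{2\lv(1-\alpha\lv)}{1-\lv},
\]
then $\liminf_n\E\|\Sigma(\pi^*)\|/n>0$.
\end{theorem}

In this range, an arbitrarily small fixed angular temperature changes the order of the expected worst-case MSE.

\section{Precision of the estimated treatment effect}\label{sec:prec}

Let $R_0^2(y)=|Hy|^2/|y|^2$ be the squared multiple correlation between $y$ and the covariates.

\begin{theorem}\label{thm:front}
Let Assumption~\ref{ass} hold in the Mahalanobis case, and fix $\varepsilon>0$. With high probability, the following results hold.
\begin{enumerate}[(1)]
\item For each $v\in[v_{\min}+\varepsilon,1]$, all designs with $\E_\pi\D\le pv$ have $\|\Sigma(\pi)\|\ge w(v)-\varepsilon$. One of them has $\|\Sigma(\pi)\|\le w(v)+\varepsilon$ and entropy within $\varepsilon n$ of the largest among them.
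\item Some design supported on $\{z:\D(z)\le(1+\varepsilon)\min\D\}$ satisfies, for every $y$,
\[
\VR(\pi,y)\le v_{\min}R_0^2(y)+w(v_{\min})\{1-R_0^2(y)\}+\varepsilon .
\]
\item For each $r\in[0,1]$,
\[
\Bigl|\min_\pi\max_{y:\,R_0^2(y)\ge r}\VR(\pi,y)-\Bigl\{1-(1-v_{\min})\frac{(r-\alpha)_+}{1-\alpha}\Bigr\}\Bigr|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

The frontier in part (1) is the straight line imposed by $\tr\,\Sigma=n$: variance removed from $p$ directions must reappear in the others. Asymptotically nothing more has to be paid, in robustness or in entropy per unit. For comparison, \citet{harshaw} prove that the Gram--Schmidt walk with parameter $\phi\in(0,1)$, run on whitened covariates, returns a mean-zero sign vector with
\begin{equation}\label{eq:gsw}
\E(zz^\T)\preceq\{\phi I+(1-\phi)H/\max_iH_{ii}\}^{-1}.
\end{equation}
At $\alpha=1/4$ and $v=0.3$, the values used by \citet{chenyu}, this guarantees a top eigenvalue of at most $4.5$. For Gaussian covariates the optimum is $w(0.3)\approx1.23$, and it stays below $4/3$ as $v$ approaches $v_{\min}$.

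Part (3) says how much to balance in this regime. If the covariates are known to explain more than a fraction $\alpha$ of the variation in $y$, it is asymptotically minimax to balance almost as far as possible and then symmetrize. Otherwise CR is asymptotically minimax.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplement: proofs}

Constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $n$ or on the moment index $j$.

For any law $\nu$ on $\{\pm1\}^n$, define $\Sigma(\nu)$ and $\Ent(\nu)$ as before, and put
\[
\psi_j(\nu)=n^{-1}\sup_{|u|=1}\{\E_\nu(u^\T z)^{2j}\}^{1/j},\qquad j=1,2,\dots
\]
Let $\mathcal S$ be a set of at most $e^j$ unit vectors, and let $P_V$ project onto a subspace of dimension at most $k$. Then
\begin{equation}\label{eq:net}
\E_\nu\max_{u\in\mathcal S}(u^\T z)^2\le en\,\psi_j(\nu),\qquad \E_\nu|P_Vz|^2\le4en\,\psi_{2k}(\nu).
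\end{equation}
The first bound replaces a maximum of $2j$th powers by their sum. The second applies the first to a $1/2$-net of size at most $5^k$.

\section{A perturbed Gibbs measure}

In this section the arms need not be equal. Let $\Pi=(\Pi_1,\dots,\Pi_s)$ be a uniformly random orthogonal decomposition of $\R^n$ with $\mathrm{rank}(\Pi_l)/n\to\alpha_l$. Fix $\beta\in\R^s$ with distinct coordinates, and put
\[
\mathcal E_\Pi(z)=\sum_l\beta_lz^\T\Pi_lz,\qquad Z_\Pi=\sum_{z\in\{\pm1\}^n}e^{-\mathcal E_\Pi(z)} .
\]

\begin{proposition}\label{prop}
For each $\gamma>0$ there are constants $K,\theta>0$, a sequence $\kappa_n\to0$, nonrandom numbers $c_l=c_{l,n}\ge0$ with $\sum_lc_l\,\mathrm{rank}(\Pi_l)=n$, and a law $\nu$ depending on $\Pi$, such that with probability at least $1-\gamma-o(1)$:
\begin{enumerate}[(a)]
\item $\Ent(\nu)-\E_\nu\mathcal E_\Pi\ge\log Z_\Pi-\gamma n$;
\item $\|\Sigma(\nu)-\sum_lc_l\Pi_l\|_1\le\kappa_nn$;
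\item $\psi_j(\nu)\le K(j/n)^\theta$ for all $j\ge\log n$.
\end{enumerate}
\end{proposition}

\subsection{The model}

Relabel so that $\beta_1<\dots<\beta_s$. Put $q_l=\mathrm{rank}(\Pi_1+\dots+\Pi_l)$ and $q=q_{s-1}$. Let $G$ be an $n\times q$ standard Gaussian matrix with rows $g_i^\T$, and let $V_l$ be the span of its first $q_l$ columns. We realize $\Pi$ by letting $\Pi_1+\dots+\Pi_l$ project onto $V_l$ for $l<s$. Then
\[
\mathcal E_\Pi(z)=\beta_1n+\sum_{l<s}(\beta_{l+1}-\beta_l)\,\mathrm{dist}(z,V_l)^2 .
\]
Since $\lim q/n<1$, all singular values of $G$ lie in $[c\sqrt n,C\sqrt n]$ with probability tending to one \citep{ds}.

Let $b$ range over $q\times(s-1)$ matrices whose $l$th column $b_l$ vanishes after coordinate $q_l$. Define the residual vectors
\[
r_i=\bigl((\beta_{l+1}-\beta_l)^{1/2}(z_i-g_i^\T b_l)\bigr)_{l<s}.
\]
The probability measure $\mu^0_G\propto\exp(-\sum_i|r_i|^2)$ on pairs $(z,b)$ has $z$-marginal $\nu^0_\Pi=e^{-\mathcal E_\Pi}/Z_\Pi$. For constants $B,M$ to be chosen, we smooth it to
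\[
\mu_G\propto\exp\Bigl\{-\sum_i\chi(r_i)\Bigr\}1\{\|b\|_F\le B\},\qquad
\chi(r)=2M^2\bigl(\sqrt{1+|r|^2/M^2}-1\bigr).
\]
The function $\chi$ increases with $|r|$, its derivatives of each positive order are bounded, and $0\le|r|^2-\chi(r)\le|r|^4/M^2$.

Write $\langle\cdot\rangle_G$ for averages under $\mu_G$, and $\nu_G$ for its $z$-marginal. With $G''$ an independent copy of $G$, define the Ornstein--Uhlenbeck operator and the perturbed law by
\[
\mathcal T_\rho f(G)=\E\{f(\rho G+\sqrt{1-\rho^2}\,G'')\mid G\},\qquad \nu_G^\rho=\mathcal T_\rho\nu_G .
\]
The operator $\mathcal T_\rho$ multiplies the degree-$k$ Hermite component $f^{(k)}$ by $\rho^k$.

We use three properties of the model.

\emph{Symmetry.} The model is unchanged by $(G,z,b)\mapsto(OG,Oz,b)$ for signed permutation matrices $O$. It is also unchanged by $(G,z,b)\mapsto(GU^\T,z,Ub)$ for $U$ in the block orthogonal group $\mathcal U=\prod_{l<s}O(q_l-q_{l-1})$, where $q_0=0$.

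\emph{Small inner products.} Each block has size of order $n$. Hence, for Haar distributed $U\in\mathcal U$ and fixed $|u|,|u'|\le B$,
\begin{equation}\label{eq:haar}
\|u^\T Uu'\|_{L^{2j}}\le C\sqrt{j/n}.
\end{equation}

\emph{Derivatives.} For bounded $f(z,b)$, the tensor $\nabla_{g_{i_1}}\cdots\nabla_{g_{i_k}}\langle f\rangle_G$ is a sum of at most $C_k$ terms
\begin{equation}\label{eq:der}
\bigl\langle f(z^1,b^1)\,\xi\;u_1\otimes\dots\otimes u_k\bigr\rangle_G .
\end{equation}
Here the bracket averages over $k+1$ independent draws $(z^a,b^a)$ from $\mu_G$, each $u_t$ is a column of some $b^a$, and $|\xi|\le C_k$. Neither $\xi$ nor the $u_t$ depend on $f$. This follows by induction, since each differentiation produces one derivative of $\chi$, one column and at most one new draw.

\subsection{Disorder chaos}

The differential inequalities and the final H\"older step in the next proof are adapted from \citet[Theorem 1.4]{chatterjee}.

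\begin{lemma}\label{lem:chaos}
For each $\rho\in(0,1)$ there are $C$ and $\theta\in(0,1/2]$ such that $\E\,\psi_j(\nu_G^\rho)^{2j}\le(Cj/n)^{2\theta j}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $G,G'$ be standard Gaussian matrices whose corresponding entries in row $i$ have correlation $t_i\in[0,1]$, different pairs of entries being independent. Given them, draw $(z,b)\sim\mu_G$ and $(z',b')\sim\mu_{G'}$ independently. Put $R=z^\T z'/n$ and $Q=\|b^\T b'\|_F$.

Call $\Psi$ a positive kernel if it is a finite sum of products $f(z,b)f(z',b')$ with $f$ bounded. By Hermite expansion, $\E\Psi$ is then a power series in $(t_1,\dots,t_n)$ with nonnegative coefficients. By sign symmetry, it is even in $t_i$ if no $f$ involves $z_i$, and odd in $t_i$ if every $f$ is odd in $z_i$. Gaussian integration by parts and \eqref{eq:der} give, for $k=1,2$,
\begin{equation}\label{eq:ibp}
\partial_{t_i}^k\E\Psi=\sum_f\E\bigl(\nabla^k_{g_i}\langle f\rangle_G\cdot\nabla^k_{g_i'}\langle f\rangle_{G'}\bigr)\le C\sum\E(|\Psi|\,Q_1\cdots Q_k).
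\end{equation}
The last sum has boundedly many terms, and each $Q_a$ has the law of $Q$.

Take all $t_i$ equal to $t$, and put $\phi_j(t)=\E Q^{2j}$. Since $Q^2=\tr(bb^\T b'b'^\T)$, the function $Q^{2j}$ is a positive kernel. Its expectation is even in each $t_i$, so the first derivative in $t_i$ is at most the second. By \eqref{eq:ibp} and H\"older's inequality,
\[
\phi_j'(t)\le C_1n\,\phi_{j+1}(t).
\]
At $t=0$, the matrices $b,b'$ are independent with $\mathcal U$-invariant laws, so \eqref{eq:haar} gives $\phi_j(0)\le j!(C_2/n)^j$. We iterate the differential inequality; the remainder vanishes because $Q\le B^2$. For $t<1/(C_1C_2)$ this yields
\[
\phi_j(t)\le\sum_{k\ge0}\frac{(C_1nt)^k}{k!}\phi_{j+k}(0)\le j!\Bigl(\frac{C_2}{n}\Bigr)^j(1-C_1C_2t)^{-j-1}.
\]
Hence $\|Q\|_{L^{2j}}\le C\sqrt{j/n}$ at some fixed $t_0\in(0,\rho^2]$.

Still at $t_0$, put $R_1=R-z_1z_1'/n$ and $x=\|R\|_{L^{2j}}$. Every monomial in the variables $z_iz_i'$ has nonnegative expectation, so $\|R_1\|_{L^{2j}}\le x$. By exchangeability and the mean value theorem,
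\[
x^{2j}=\E(z_1z_1'R^{2j-1})\le\E(z_1z_1'R_1^{2j-1})+\frac{4j}{n}x^{2j-2}.
\]
The function $z_1z_1'R_1^{2j-1}$ is a positive kernel whose expectation is odd in $t_1$. That expectation is therefore at most its derivative in $t_1$, which by \eqref{eq:ibp} is at most $Cx^{2j-1}\|Q\|_{L^{2j}}$. It follows that $x^2\le Cj/n$.

As a function of $t$, we have $\E R^{2j}=\sum_kW_kt^k$ with $W_k\ge0$ and $\sum_kW_k\le1$. Write $\rho^2=t_0^{2\theta}$. By H\"older's inequality, at $t=\rho^2$,
\[
\E R^{2j}\le\Bigl(\sum_kW_kt_0^k\Bigr)^{2\theta}\le(Cj/n)^{2\theta j}.
\]
Two conditionally independent draws from $\nu_G^\rho$ have the joint law of $z,z'$ at $t=\rho^2$. Finally, the Cauchy--Schwarz inequality for tensors gives, for any $\nu$,
\[
\psi_j(\nu)^{2j}\le n^{-2j}|\E_\nu z^{\otimes2j}|^2=\E_{\nu\otimes\nu}R^{2j}.\qedhere
\]
\end{proof}

\subsection{Rotational symmetry of the covariance}

Let $S(G)=\Sigma(\nu_G)$. For a matrix-valued function $A(G)$, put
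\[
\bar A(G)=\int_{O(n)}O^\T A(OG)O\,dO,\qquad \mathcal NA=A-\bar A .
\]
The map $\mathcal N$ commutes with $\mathcal T_\rho$ and with the Hermite projections. It is an orthogonal projection for the norm $(\E\|\cdot\|_F^2)^{1/2}$, and $\E\|\mathcal NA\|_1\le2\E\|A\|_1$.

The next proof compares signed permutation invariants with orthogonal invariants. Related counts appear in universality results for message passing \citep{wzf}.

\begin{lemma}\label{lem:low}
For each fixed $k\ge0$, $\E\|(\mathcal NS)^{(k)}\|_F^2\le C_k$.
\end{lemma}

\begin{proof}
Let $\Xi=\E\nabla^kS$. View it as an array indexed by $\mathbf i\in\{1,\dots,n\}^{k+2}$, consisting of two matrix indices and $k$ row indices of $G$, with entries $\Xi(\mathbf i)\in(\R^q)^{\otimes k}$. The corresponding array for $\bar S$ is the orthogonal projection of $\Xi$ onto the $O(n)$-invariant arrays. Since $\E|f^{(k)}|^2=|\E\nabla^kf|^2/k!$, it suffices to find one invariant array within distance $C_k$ of $\Xi$.

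Each $\Xi(\mathbf i)$ is $\mathcal U$-invariant. Thus \eqref{eq:der}, \eqref{eq:haar} and H\"older's inequality give
\[
|\Xi(\mathbf i)|^2=\int_{\mathcal U}\Xi(\mathbf i)\cdot U^{\otimes k}\Xi(\mathbf i)\,dU\le C_kn^{-k/2}.
\]
By sign symmetry, $\Xi(\mathbf i)=0$ unless every value occurs in $\mathbf i$ an even number of times. In particular $\Xi=0$ for odd $k$. By permutation symmetry, $\Xi(\mathbf i)$ depends only on the partition of the $k+2$ positions according to their values.

For a partition $\mathsf m$ into pairs, let $\Xi_{\mathsf m}$ be this common value, and define
\[
\tilde\Xi(\mathbf i)=\sum_{\mathsf m}\Xi_{\mathsf m}\prod_{\{a,a'\}\in\mathsf m}1\{i_a=i_{a'}\}.
\]
This array is $O(n)$-invariant. It agrees with $\Xi$ if every value in $\mathbf i$ occurs exactly twice, and also if some value occurs an odd number of times. Each remaining $\mathbf i$ takes at most $k/2$ distinct values, so there are at most $C_kn^{k/2}$ of them. Hence $|\Xi-\tilde\Xi|^2\le C_k$.
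\end{proof}

Since $\E\|S\|_F^2$ can be of order $n^2$, the high degrees cannot simply be discarded. Analytic continuation avoids this.

\begin{lemma}\label{lem:bulk}
For each $\rho\in(0,1)$, $\E\|\mathcal T_\rho\mathcal NS\|_1=o(n)$.
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt\rho$. Split $\mathcal T_\sigma S=\Sigma(\nu_G^\sigma)$ into finitely many spectral parts $A_h$, where $A_0$ carries the eigenvalues in $[0,1]$ and $A_h$ those in $(2^{h-1},2^h]$. The total trace is $n$, so $A_h$ has rank at most $2^{1-h}n$. By \eqref{eq:net} and Lemma~\ref{lem:chaos},
\[
\|A_h\|_F^2\le2^hn,\qquad \E\,\tr A_h\le C2^{-\theta h}n .
\]
Let $\Theta(G)$ be the matrix sign of $\mathcal T_\rho\mathcal NS$, so that $\|\Theta\|\le1$. For complex $|\zeta|\le1$, define
\[
f_h(\zeta)=\frac1n\sum_{k\ge0}\zeta^k\,\E\,\tr\{\Theta(\mathcal NA_h)^{(k)}\},\qquad f=\sum_hf_h .
\]
Then $f(\sigma)=\E\|\mathcal T_\rho\mathcal NS\|_1/n$.

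By Cauchy--Schwarz, the series converges absolutely and $|f_h|\le2^{h/2}$ on the closed disc. For real $\zeta\in(-1,1)$, the operator $\mathcal T_\zeta$ is an average that preserves the law of $G$, so $|f_h(\zeta)|\le C2^{-\theta h}$.

The map $\tanh$ sends the strip $|\mathrm{Im}\,x|\le\pi/4$ into the closed disc, and the real axis onto $(-1,1)$. Hadamard's three lines theorem, applied on each half of the strip, gives
\[
|f_h(\tanh x)|\le C2^{-\theta h(1-\theta/2)+\theta h/4}\le C2^{-\theta h/2},\qquad|\mathrm{Im}\,x|<\theta\pi/8 .
\]
Summing over $h$, we find that $f$ is bounded, uniformly in $n$, on a fixed connected open set containing $(-1,1)$.

The $k$th Taylor coefficient of $f$ at zero is $\sigma^kn^{-1}\E\,\tr\{\Theta(\mathcal NS)^{(k)}\}$. By Lemma~\ref{lem:low} it is $O(n^{-1/2})$ for each $k$. By Montel's theorem and the identity theorem, $f\to0$ throughout the open set. In particular $f(\sigma)\to0$.
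\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

We take $\nu=\E(\nu_G^\rho\mid\Pi)$, choosing $B$, $M$ and $\rho$ in that order.

\emph{Part (a).} For any law $\nu'$,
\[
\KL(\nu'\|\nu_\Pi^0)=\log Z_\Pi-\Ent(\nu')+\E_{\nu'}\mathcal E_\Pi\in[0,Cn].
\]
Under $\mu_G^0$ and given $z$, the vector $Gb_l$ is Gaussian with mean $P_{V_l}z$ and bounded covariance. Thus $|Gb_l|^2$ has mean at most $Cn$. We can therefore fix $B$ so that $\mu_G^0(\|b\|_F\le B)\ge1/2$ whenever the least singular value of $G$ is at least $c\sqrt n$. On that event the normalizing constant of $\mu_G$ is at least half that of $\mu_G^0$, and so
\[
\KL(\nu_G\|\nu^0_\Pi)\le\KL(\mu_G\|\mu^0_G)\le\log2+M^{-2}\sum_i\langle|r_i|^4\rangle_G .
\]
The factor $e^{-\chi(r_i)}$ decreases in $|r_i|$. By Chebyshev's association inequality, deleting it from $\mu_G$ can only increase the mean of $|r_i|^4$. The resulting measure is independent of $g_i$, so $\E\langle|r_i|^4\rangle_G\le C(1+B)^4$ uniformly in $M$. Hence
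\[
\E\,\KL(\nu_G\|\nu^0_\Pi)\le Cn/M^2+o(n).
\]

Let $G'=\rho G+\sqrt{1-\rho^2}\,G''$, with subspaces $V_l'$ and decomposition $\Pi'$. By the singular value bounds, with probability tending to one every unit vector of $V_l'$ is within $C\sqrt{1-\rho^2}$ of $V_l$. The dimensions are equal, so $\max_l\|\Pi_l-\Pi_l'\|\le C\sqrt{1-\rho^2}$. Now $\nu=\E(\nu_{G'}\mid\Pi)$ and $\E\log Z_\Pi=\E\log Z_{\Pi'}$. By convexity,
\[
\E\,\KL(\nu\|\nu^0_\Pi)\le\E\,\KL(\nu_{G'}\|\nu^0_\Pi)\le Cn\bigl(M^{-2}+\sqrt{1-\rho^2}\bigr)+o(n),
\]
with $C$ independent of $M$ and $\rho$. Choose them so that this is at most $\gamma^2n$ for large $n$. Markov's inequality gives (a) with probability at least $1-\gamma$.

\emph{Part (b).} The matrix $\E(\mathcal T_\rho\bar S\mid\Pi)$ is an $O(n)$-equivariant function of $\Pi$. It commutes with the stabilizer of $\Pi$, so it equals $\sum_lc_l\Pi_l$. The $c_l$ are nonrandom, because $O(n)$ acts transitively on decompositions with given ranks. This matrix is positive semidefinite with trace $n$. Its difference from $\Sigma(\nu)$ is $\E(\mathcal T_\rho\mathcal NS\mid\Pi)$, so Lemma~\ref{lem:bulk} and Markov's inequality give (b).

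\emph{Part (c).} The functional $\psi_j^{2j}$ is convex, so the bound of Lemma~\ref{lem:chaos} also holds for $\nu$. Thus $\psi_j(\nu)>2(Cj/n)^\theta$ has probability at most $4^{-j}$. Summing over $j\ge\log n$ gives (c). \qed

\section{Removing outlying eigenvalues}

In this section the laws and matrices are nonrandom, and $z\sim\nu$. Call a sequence of pairs $(\nu,\Gamma)$, indexed by $n$, \emph{regular} if for some $K,\theta>0$,
\[
0\preceq\Gamma\preceq KI,\qquad\|\Sigma(\nu)-\Gamma\|_1=o(n),\qquad\psi_j(\nu)\le K(j/n)^\theta\quad(j\ge\log n).
\]

\begin{lemma}\label{lem:repair}
If $(\nu,\Gamma)$ is regular, there is a map $m=m(z)\in[-1,1]^n$ with $\E|m-z|^2=o(n)$ and $\E(mm^\T)\preceq\Gamma+o(1)I$.
\end{lemma}

\begin{proof}
Let $\Sigma=\Sigma(\nu)$ and $x=\Gamma^{1/2}\Sigma^{-1/2}z$, with the inverse taken on the range of $\Sigma$. Then $\E(xx^\T)\preceq\Gamma$, and
\begin{equation}\label{eq:ps}
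\E|z-x|^2\le\|\Sigma^{1/2}-\Gamma^{1/2}\|_F^2\le\|\Sigma-\Gamma\|_1=o(n),
\end{equation}
where the second inequality is that of \citet{ps}.

By the minimax theorem,
\begin{equation}\label{eq:mm}
\min_{m(\cdot)}\bigl[\E|m-z|^2+n\lambda_{\max}\{\E(mm^\T)-\Gamma\}_+\bigr]
=\max_{\Theta\succeq0,\ \tr\Theta\le n}\{\E\Phi(z)-\tr(\Theta\Gamma)\},
\end{equation}
where $\Phi(z)=\min_{m\in[-1,1]^n}(|m-z|^2+m^\T\Theta m)$. We show that the right side is $o(n)$.

Fix $\Theta$. Let $m$ attain $\Phi(z)$, and put $u=\Theta m$. By optimality, $m_i$ is $z_i-u_i$ clipped to $[-1,1]$. Consequently
\[
\Phi(z)=\sum_ig(z_iu_i)-m^\T\Theta m,\qquad
g(t)=\begin{cases}2t,&t\le0,\\2t-t^2,&0\le t\le2,\\4-2t,&t\ge2.\end{cases}
\]
Since $\Phi\ge0$ and $g(t)\le4-2|t|$, we have $|u|_1\le2n$.

Let $M\ge2$ be an integer. At most $k=\lfloor2n/M\rfloor$ coordinates have $|u_i|>M$. On those coordinates let $\xi_i$ be $u_i$ rounded towards zero, and put $\xi_i=0$ elsewhere. The remainder $d=u-\xi$ satisfies $|d|^2\le2Mn$. Since $g(t)\le2t\,1\{|t|\le M\}$,
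\begin{equation}\label{eq:phi}
\Phi(z)\le2z^\T d+4n/M-m^\T\Theta m .
\end{equation}
Let a bar denote conditional expectation given $\xi$. We bound the two terms in
\[
\E z^\T d=\E z^\T(d-\bar d)+\E\bar z^\T d .
\]

For the first term, conditioning has removed the large coordinates: $d-\bar d=u-\bar u=\Theta(m-\bar m)$. By \eqref{eq:ps}, for fixed $M$ and uniformly in $\Theta$,
\begin{align}
\E z^\T(d-\bar d)&=\E x^\T\Theta(m-\bar m)+\E(z-x)^\T(d-\bar d)\notag\\
&\le\tfrac12\tr(\Theta\Gamma)+\tfrac12\E m^\T\Theta m+o(n).\label{eq:first}
\end{align}

For the second term, the integer vector $\xi$ takes at most
\[
\binom nk2^k\binom{2n+k}{k}\le\exp(Cn\log M/M)
\]
values. Apply \eqref{eq:net} to the corresponding unit vectors $\bar z/|\bar z|$. With Jensen's inequality, this gives $\E|\bar z|^2\le Cn(\log M/M)^\theta$ for large $n$. Also $|\bar z_i|\le1$. Hence, for $M'<M$,
\begin{equation}\label{eq:second}
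\E\bar z^\T d\le CnM'\Bigl(\frac{\log M}{M}\Bigr)^{\theta/2}+\E\sum_i|u_i|\,1\{M'<|u_i|\le M\}+\frac{2n}{M}.
\end{equation}

Fix an integer $N\ge2$. Choose integers $N=M_0<M_1<\dots<M_N$, independent of $n$ and $\Theta$, so that the first term of \eqref{eq:second} is at most $n/N$ for each pair $(M',M)=(M_{h-1},M_h)$. Because $|u|_1\le2n$, the middle term is at most $2n/N$ for one of these pairs. For that pair, \eqref{eq:phi}--\eqref{eq:second} give
\[
\E\Phi(z)\le\tr(\Theta\Gamma)+14n/N+o(n),
\]
uniformly in $\Theta$. Since $N$ is arbitrary, \eqref{eq:mm} is $o(n)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $(\nu,\Gamma)$ be regular, with $n$ even and $\Gamma\bone=0$. Suppose that the principal submatrices satisfy $\|\Gamma_{JJ}-I\|\to0$ for every sequence of index sets with $|J|=o(n)$. Then for each $\varepsilon>0$ there is a random allocation $\tilde z$, coupled with $z$, such that $\E|\tilde z-z|^2=o(n)$ and, for large $n$, $\E(\tilde z\tilde z^\T)\preceq\Gamma+\varepsilon P$.
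\end{lemma}

\begin{proof}
\emph{Step 1: prescribing signs on a small set.} Given $J$ with $|J|=o(n)$, we construct a random $m'\in[-1,1]^n$ with
\begin{equation}\label{eq:mprime}
|m'_i|=1\ \ (i\in J),\qquad\E|m'-z|^2=o(n),\qquad\E(m'm'^\T)\preceq\Gamma+o(1)I .
\end{equation}
For empty $J$ this is Lemma~\ref{lem:repair}. Otherwise put $L=\Gamma_{\cdot J}\Gamma_{JJ}^{-1/2}$. The Schur complement $\Gamma-LL^\T$ is positive semidefinite and vanishes on $J$, and $(\nu,\Gamma-LL^\T)$ is regular. Let $m$ be given by Lemma~\ref{lem:repair} for this pair.

The hypothesis, applied to the sets $J\cup\{i\}$, shows that all rows of $L$ outside $J$ have length at most $\eta^2$, for some positive $\eta=\eta_n\to0$. Let $\sigma$ be uniform on $\{\pm1\}^J$ and independent of $z$. Put $t=L\sigma$ and
\[
m_i'=\sigma_i\quad(i\in J),\qquad m_i'=(1-\eta)m_i+\eta\sin(t_i/\eta)\quad(i\notin J).
\]
The first two properties in \eqref{eq:mprime} are immediate. For the third, note that $\E\{(m+t)(m+t)^\T\}\preceq\Gamma+o(1)I$. It suffices to show that the second moment matrix of $m'-m-t$ has operator norm $o(1)$.

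On $J$, this vector equals $(I-\Gamma_{JJ}^{1/2})\sigma-m_J$, and both terms have that property. Outside $J$, its entries are $-\eta m_i+\varphi(t_i)$, where $\varphi(x)=\eta\sin(x/\eta)-x$. Only the terms $\varphi(t_i)$ need an argument.

We have $\E\varphi'(t_i)^2\le\E t_i^2/\eta^2\le\eta^2$ and $|\varphi''|\le1/\eta$. For a unit vector $y$, the function $f(\sigma)=\sum_{i\notin J}y_i\varphi(t_i)$ is odd. The Poincar\'e inequality on the cube and Taylor's formula give
\[
\E f^2\le2\sum_{k\in J}\E\Bigl\{\sum_{i\notin J}y_i\varphi'(t_i)L_{ik}\Bigr\}^2+\frac{2}{\eta^2}\sum_{k\in J}\Bigl(\sum_{i\notin J}|y_i|L_{ik}^2\Bigr)^2\le4K\eta^2 .
\]
Here we used $\|L\|^2\le K$ in both sums, and Cauchy--Schwarz in the second. This proves \eqref{eq:mprime}.

\emph{Step 2: rounding.} Round the coordinates of $m'$ independently to signs with means $m_i'$. This adds a diagonal matrix with entries $1-\E m_i'^2$ to the second moment matrix. These entries vanish on $J$ and have sum $o(n)$. For fixed $N$, those exceeding $1/N$ therefore form an exceptional set of size $o(n)$, disjoint from $J$.

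Repeat the construction $N$ times, each time taking $J$ to be the union of the earlier exceptional sets. The $N$ exceptional sets are disjoint. Choosing one of the $N$ sign vectors uniformly gives $z'$ with
\[
\E|z'-z|^2=o(n),\qquad\E(z'z'^\T)\preceq\Gamma+\{2/N+o(1)\}I .
\]

\emph{Step 3: equal arms.} Let $k=|\bone^\T z'|/2$. Since $\|\E(z'z'^\T)\|$ is bounded, $\E k=O(\sqrt n)$. Obtain $\tilde z$ by flipping $k$ uniformly chosen coordinates among the $n/2+k$ that have the majority sign. For a unit vector $y\perp\bone$,
\[
\E(y^\T\tilde z\mid z')=\Bigl(1-\frac{k}{n/2+k}\Bigr)y^\T z',\qquad\mathrm{var}(y^\T\tilde z\mid z')\le8k/n .
\]
Hence $\E(y^\T\tilde z)^2\le\E(y^\T z')^2+O(n^{-1/2})$. Taking $N>2/\varepsilon$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}

\emph{Small principal submatrices.} For a fixed unit vector $u$, the variable $u^\T H_lu$ is $|Pu|^2$ times a beta variable. The latter deviates from its mean $p_l/(n-1)$ by more than $x$ with probability at most $2e^{-cnx^2}$. If $u$ has at most $k$ nonzero coordinates, then $|Pu|^2\ge1-k/n$. Take a union bound over $k$, over the $\binom nk$ supports, and over $1/4$-nets of size $9^k$. With high probability, for all $l$ and all nonempty $J$,
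\begin{equation}\label{eq:rip}
\Bigl\|(H_l)_{JJ}-\frac{p_l}{n-1}I\Bigr\|\le C\Bigl(\frac{|J|}{n}\log\frac{en}{|J|}\Bigr)^{1/2}.
\end{equation}

\emph{Removing the centring.} Let $\omega$ be a uniform unit vector independent of the covariates, and let $O_\omega$ be the reflection exchanging $\bone/\sqrt n$ and $\omega$. Put $\Pi_l=O_\omega H_lO_\omega$ for $l<s$, and $\Pi_s=I-\sum_{l<s}\Pi_l$. Then $\Pi$ is a uniformly random decomposition of $\R^n$, and $\|\Pi_l-H_l\|_1\le C$.

\emph{One temperature.} Fix $\delta\in(0,1)$ and $\beta\in\R^s$ with distinct coordinates. Put
\[
t_l(\pi)=\tr\{H_l\Sigma(\pi)\}/n,\qquad \mathcal J_\beta(\pi)=\Ent(\pi)/n-\beta^\T t(\pi).
\]
We claim that, with high probability, some design $\pi_\beta$ satisfies
\begin{equation}\label{eq:one}
\Sigma(\pi_\beta)\preceq\Gamma(\pi_\beta)+\delta P,\qquad \mathcal J_\beta(\pi_\beta)\ge\max_\pi\mathcal J_\beta(\pi)-\delta .
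\end{equation}

The maximizer $\pi^0$ of $\mathcal J_\beta$ is independent of $\omega$, so $\E_{\pi^0}(\omega^\T z)^2=O_P(1)$. For every allocation, $|O_\omega z-z|=2|\omega^\T z|/|\omega-\bone/\sqrt n|$, and the denominator tends to $\sqrt2$ in probability. Thus $\E_{\pi^0}z^\T(\Pi_l-H_l)z=O_P(\sqrt n)$ for $l<s$, and by summation also for $l=s$. The Gibbs variational principle now gives
\begin{equation}\label{eq:gv}
n^{-1}\log Z_\Pi\ge\max_\pi\mathcal J_\beta(\pi)-o_P(1).
\end{equation}

Apply Proposition~\ref{prop} with $\gamma<\delta/2$, and put $\Gamma=\sum_lc_lH_l$. Along any sequence of realizations satisfying (a)--(c) and \eqref{eq:rip}, the pair $(\nu,\Gamma)$ meets the hypotheses of Lemma~\ref{lem:round}. As the sequence is arbitrary, the error terms of that lemma are uniform over these realizations. Take $\tilde z$ from the lemma with $\varepsilon=\delta/2$, and let $\pi_\beta$ be the law of $\tilde z$ multiplied by an independent fair sign. Then
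\[
\|\Sigma(\pi_\beta)-\Sigma(\nu)\|_1\le2(n\E|\tilde z-z|^2)^{1/2}=o(n).
\]
By (b), it follows that $v_l(\pi_\beta)=c_l+o(1)$, which gives the first part of \eqref{eq:one}. It also follows that $n\beta^\T t(\pi_\beta)=\E_\nu\mathcal E_\Pi+o(n)$.

The vector $z$ is determined by $\tilde z$ and the set on which they differ. This set has expected size $o(n)$, and hence entropy $o(n)$. Therefore $\Ent(\pi_\beta)\ge\Ent(\nu)-o(n)$. With (a) and \eqref{eq:gv}, this gives the second part of \eqref{eq:one}. The claim fails with probability at most $\gamma+o(1)$, and its statement does not involve $\gamma$. So it holds with high probability.

\emph{Mixing.} Let $\mathcal B$ be a finite $\delta$-net of $[-1/\delta,1/\delta]^s$ in the maximum norm, whose points have distinct coordinates. With high probability, \eqref{eq:one} holds for all points of $\mathcal B$. On this event, let $\pi$ be any design. Each $t(\cdot)$ is a probability vector, so for every $\beta$ in the cube some $\beta'\in\mathcal B$ has $\mathcal J_\beta(\pi_{\beta'})\ge\mathcal J_\beta(\pi)-3\delta$.

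This inequality is affine in $\beta$. By the minimax theorem and the concavity of entropy, a single mixture $\tilde\pi$ of the designs $\pi_{\beta'}$ satisfies it for all $\beta$ in the cube. Equivalently,
\[
\frac{\Ent(\tilde\pi)-\Ent(\pi)}{n}-\frac{|t(\tilde\pi)-t(\pi)|_1}{\delta}\ge-3\delta .
\]
Hence $\Ent(\tilde\pi)\ge\Ent(\pi)-3\delta n$. Since entropies lie in $[0,n\log2]$, we also get $|t(\tilde\pi)-t(\pi)|_1\le4\delta$. Finally, $\Sigma(\cdot)$ and $\Gamma(\cdot)$ are linear, so
\[
\Sigma(\tilde\pi)\preceq\Gamma(\tilde\pi)+\delta P\preceq\Gamma(\pi)+\delta\bigl(1+4\max_ln/p_l\bigr)P .
\]
Taking $\delta$ small proves the theorem. \qed

\section{Proofs of the remaining results}

\begin{proof}[Proof of Lemma~\ref{lem:vmin}]
For $z'\ne\pm z$, the difference $\D(z)-\D(z')$ is a nonzero analytic function on the Grassmannian, so ties have probability zero.

For fixed $z$, the variable $\D(z)/n$ has the $\mathrm{Beta}\{p/2,(n-1-p)/2\}$ law. Thus, for $v\in(0,1)$,
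\[
\Pr\{\D(z)\le pv\}=\exp\bigl[\tfrac n2\{\alpha\log v+(1-\alpha)\log w(v)\}+o(n)\bigr].
\]
The expression in braces increases from $-\infty$ to $0$ on $(0,1)$. A union bound over at most $2^n$ allocations gives the lower bound.

By \eqref{eq:rip}, $\max_iH_{ii}\to\alpha$ in probability. Apply Step 3 of Lemma~\ref{lem:round} to the sign vector in \eqref{eq:gsw}. This gives $v_{\min}\le\{\phi+(1-\phi)/\alpha\}^{-1}+o_P(1)$. Letting $\phi\downarrow0$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfer}]
Write $\Sigma^*=\Sigma(\pi^*)$ and $\Gamma=\Gamma(\pi^*)$. Both are nonsingular on $\bone^\perp$, because $T_1>0$. Fix $\delta\in(0,1)$, and take $\tilde\pi$ from Theorem~\ref{thm:sym} with $\pi=\pi^*$ and $\varepsilon=\delta^2$. Equality of traces gives $\|\Sigma(\tilde\pi)-\Gamma\|_1\le2\delta^2n$.

Let $\pi=(1-\delta)\tilde\pi+\delta\pi_{\rm CR}$, so that $\Sigma(\pi)\preceq\Gamma+3\delta P$. On matrices that dominate $\delta P$, the log-determinant is $1/\delta$-Lipschitz in trace norm. It is concave, and among matrices of trace $n$ it is maximized by $\Sigma(\pi_{\rm CR})$. Hence
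\[
\log\det\Sigma(\pi)\ge\log\det\{(1-\delta)\Gamma+\delta\Sigma(\pi_{\rm CR})\}-2\delta n\ge\log\det\Gamma-2\delta n .
\]
Also $\Ent(\pi)\ge\Ent(\tilde\pi)\ge\Ent(\pi^*)-\delta^2n$ and $\E_\pi\D\le\E_{\pi^*}\D+C\delta n$. Therefore
\[
0\le F(\pi)-F(\pi^*)\le C\delta n-T_1(\log\det\Gamma-\log\det\Sigma^*).
\]
By Lemma~\ref{lem:avg} the last bracket is nonnegative. This proves part (2), and shows that the bracket is $o_P(n)$.

The eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ of $\Gamma^{-1/2}\Sigma^*\Gamma^{-1/2}$ on $\bone^\perp$ have sum $n-1$, and the bracket equals $-\sum_k\log\lambda_k$. Pinsker's inequality gives $\sum_k|\lambda_k-1|=o_P(n)$. Since $\|\Gamma\|$ is bounded, $\|\Sigma^*-\Gamma\|_1=o_P(n)$. The statement about the expectation follows from $\|\Sigma^*\|\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
\citet{eg} prove an analogous bound for the Sherrington--Kirkpatrick model. The case $T_2=0$ follows from Lemma~\ref{lem:vmin}. For $T_2>0$ we have $\pi^*\propto e^{-\D/T_2}$.

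Realize $H=\sum_{a\le p}u_au_a^\T$, where $u_1,\dots,u_{n-1}$ is a Haar orthonormal basis of $\bone^\perp$, and put $x_a=u_a^\T z$. For $a\le p<b$, rotate $u_a$ towards $u_b$. The first two derivatives of $\D$ in the angle are $2x_ax_b$ and $2(x_b^2-x_a^2)$. The expectation of $\log\sum_ze^{-\D/T_2}$ does not depend on the angle. Setting its second derivative to zero gives
\[
\E\{(\E_{\pi^*}x_ax_b)^2\}=\E\,\E_{\pi^*}\{x_a^2x_b^2-\tfrac12T_2(x_b^2-x_a^2)\}.
\]
Summing over $a\le p<b$, we obtain
\[
n^{-2}\E\|H\Sigma(\pi^*)(P-H)\|_F^2=\E\,\E_{\pi^*}f(\D/n)+o(1),\qquad f(d)=d(1-d)-\tfrac12T_2(\alpha-d).
\]
The function $f$ is concave with $f(1)>0$, and the condition on $T_2$ says that $f(\alpha\lv)>0$. By Lemma~\ref{lem:vmin}, the right side is bounded away from zero for large $n$. The left side is at most $n^{-2}\E\|\Sigma(\pi^*)\|_F^2\le\E\|\Sigma(\pi^*)\|/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
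If $v_1(\pi)=v$, then $v_2(\pi)=(n-pv)/(n-1-p)=w(v)+o(1)$, uniformly in $\pi$. The attainable values of $v_1$ form an interval that starts at $v_{\min}$ and contains the CR value $n/(n-1)$. We apply Theorem~\ref{thm:sym} with an error $\delta$ that is small compared with $\varepsilon^2$.

(1) The lower bound follows from Lemma~\ref{lem:avg}. For the upper bound, take a design of maximum entropy subject to $v_1\le v$. Mixing with CR cannot lower entropy, so we may assume that $v_1=v$. Now mix in the optimal pair of allocations, with weight at most $\delta/\varepsilon$, to reach $v_1=v-\delta$. This costs at most $(\delta/\varepsilon)n\log2$ in entropy. Theorem~\ref{thm:sym} then gives a design with $v_1\le v$ and $\|\Sigma\|\le w(v-\delta)+\delta+o(1)$, at a further entropy cost of $\delta n$.

(2) Apply Theorem~\ref{thm:sym} to the optimal pair. The resulting design has $\E_{\tilde\pi}(\D-\min\D)\le\delta p$. By Markov's inequality and Lemma~\ref{lem:vmin}, it gives mass at most $2\delta/(\varepsilon\lv)$ to the allocations with $\D>(1+\varepsilon)\min\D$. Condition on the complement. This multiplies the bound on $\Sigma$ by at most $\{1-2\delta/(\varepsilon\lv)\}^{-1}$, which proves the claim.

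(3) By Lemma~\ref{lem:avg} and Theorem~\ref{thm:sym}, the minimax value is within $\delta+o(1)$ of the minimum, over attainable $v$, of
\[
\max_{r\le x\le1}\{vx+w(v)(1-x)\}=\max_{r\le x\le1}\Bigl\{1-(1-v)\frac{x-\alpha}{1-\alpha}\Bigr\}.
\]
For $v\ge1$ this equals $v$. For $v\le1$ the maximum is attained at $x=r$. The minimum over $v$ is therefore attained at $v=1$ if $r\le\alpha$, and at $v=v_{\min}$ if $r>\alpha$.
\end{proof}

\end{document}
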